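# Convergence rates and a second-order term in principal component analysis of infinite variance functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. functions that are regularly varying with index $\alpha\in(0,2)$, Kokoszka and Kulik showed, under an additional condition on projections, that the normalized sample covariance operator converges to a stable random operator. They deduced convergence of the sample principal components by assuming that the limit has separated eigenvalues. We prove a finite sample version of their theorem that needs neither condition. After a coupling, the expected truncated error in a relative trace norm is at most $K_\alpha(\varepsilon_N+D_N)$. Here $\varepsilon_N$ has order $N^{-1}$, $N^{-1}\log^2N$ or $N^{1-2/\alpha}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$, and $D_N$ is a transport cost for one observation that tends to zero under regular variation. The nonzero eigenvalues of the limit are shown to be almost surely simple for every angular measure. The corresponding principal components obey the same error bound, up to a logarithm and an explicit factor determined by the angular measure. An example shows that neither $\varepsilon_N$ nor the logarithm can be improved. For $\alpha>1$, under a second-order tail condition, the unnormalized sample covariance operator equals a rescaled stable operator plus a deterministic operator, up to an error that vanishes in probability.

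*AMS 2020 Subject Classification:* primary 62E20; secondary 60E07, 62H25.

*Keywords:* Eigenvalue spacing; Functional data; Infinite variance; Principal components; Rate of convergence.

## 1. Introduction

Functional principal components (FPCs) are the standard means of reducing a sample of curves to a few coordinates; see Bosq [2] and Hsing and Eubank [10]. Given i.i.d. copies $X_1,\dots,X_N$ of a random element $X$ of a Hilbert space, one forms

$$\widehat C=\frac1N\sum_{n=1}^N(X_n-\bar X_N)\otimes(X_n-\bar X_N)$$

and computes its eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and unit eigenfunctions $\hat v_1,\hat v_2,\dots$

The behavior of these statistics depends on the tails of $X$. If $E\|X\|^4<\infty$, they have Gaussian fluctuations around their population counterparts, as shown by Dauxois et al. [6]. If $X$ is regularly varying with index $\alpha\in(2,4)$, the fluctuations are stable; see Kokoszka et al. [15]. For $\alpha<2$ there is no population covariance operator. This case was treated by Kokoszka and Kulik [14]. Their main result, Theorem 2, states that $Na_N^{-2}\widehat C$ converges in distribution, in the Hilbert–Schmidt norm, to an $(\alpha/2)$-stable operator $C_\infty$, where $a_N$ is the quantile sequence of $\|X\|$. Besides regular variation, it requires a condition on the tails of projections of $X$. Their Theorem 5 gives convergence of $\hat v_k$ provided that the $k$th eigenvalue of $C_\infty$ is almost surely separated from the others.

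These results leave three questions open. How accurate is the stable approximation? Can its leading error be identified? When does the separation condition hold? We answer them as follows.

Theorem 1 bounds the error for every sample size, with a constant that depends only on $\alpha$. It contains Theorem 2 of [14]. For $\alpha>1$, under a second-order tail condition, our Theorem 2 gives

$$\widehat C=\sigma^2N^{2/\alpha-1}C_\infty+C_0+o_P(1)$$

with an explicit deterministic operator $C_0$. Theorem 3 shows that separation holds for every nonzero eigenvalue, whatever the angular measure, and bounds the probability of a small gap. Theorem 4 bounds the expected error of the corresponding sample FPCs. Proposition 2 gives matching lower bounds in one model.

Rates in the stable limit theorem for sums have a long history. For scalar sums, including expansions in terms of pseudomoments, see Christoph and Wolf [4]. Adrat et al. [1] recently treated positive scalar summands by means of a LePage representation. The orders $N^{-1}$ and $N^{1-2/\alpha}$ were found by Gairing and Imkeller [9] for the quadratic variation of a scalar stable process. Finite-dimensional bounds are due to Davydov and Nagaev [8], Chen et al. [3] and Li et al. [18], among others, and Paulauskas [20] gives references to early work in Hilbert and Banach spaces. This literature concerns sums and does not address eigenfunctions. Janssen et al. [12] obtain limits for the eigenvalues and eigenvectors of heavy-tailed sample covariance matrices in stochastic volatility models.

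Our coupling follows the order statistics method of LePage et al. [16]. The spacing bound adapts the combination of spectral averaging and rank-one interlacing that Combes et al. [5] used to prove the estimate of Minami [19] for the Anderson model. For qualitative simplicity results in related models, see Jakšić and Last [11]. Two features of our setting require additional work. The number of rank-one terms is unbounded and they occur at all scales. Moreover, the eigenvalue gap and the approximation error are dependent.

Section 2 fixes notation and collects preliminary facts. Section 3 states the general results. Section 4 gives lower bounds, and Section 5 treats two functional models. Sections 6 and 7 contain the longer proofs.

## 2. Preliminary results

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space. Multivariate data are regarded as lying in a subspace. We write $(x\otimes y)(z)=\langle x,z\rangle y$. The operator, Hilbert–Schmidt and trace norms are denoted by $\|\cdot\|$, $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_1$. The ordered eigenvalues of a nonnegative compact operator $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. For a random variable $Z$, put $|Z|_s=(E|Z|^s)^{1/s}$. Throughout, $\alpha\in(0,2)$, $p=\alpha/2$, and $K$ denotes constants that depend only on $\alpha$.

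Let $\Gamma$ be a probability measure on the unit sphere of $\mathbb H$, and set

$$\Sigma=\int\theta\otimes\theta\,\Gamma(d\theta),\qquad \tau_k=\lambda_k(\Sigma)\le1 .$$

Let $J_1<J_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Let $\theta_1,\theta_2,\dots$ be i.i.d. with law $\Gamma$, independent of the $J_i$. Since $p<1$, the series

$$C_\infty=\sum_{i\ge1}J_i^{-1/p}\,\theta_i\otimes\theta_i \tag{1}$$

converges almost surely in trace norm. Its characteristic functional is

$$E e^{i\langle\phi,C_\infty\rangle_{\mathcal S}}=\exp\int\!\!\int_0^\infty\big(e^{is\langle\phi,\theta\otimes\theta\rangle_{\mathcal S}}-1\big)ps^{-p-1}\,ds\,\Gamma(d\theta),$$

so $C_\infty$ is the limit in Theorem 2 of [14]. We denote its ordered eigenvalues by $\Lambda_k$ and the corresponding unit eigenfunctions by $V_k$.

We compare $X$ with the Pareto function $Y=U^{-1/\alpha}\Theta$, where $U$ is uniform on $(0,1)$ and $\Theta$ is independent of $U$ with law $\Gamma$. For $a_N>0$, define $r_N=Na_N^{-2}$ and

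$$c(x,y)=\big(1\wedge\|x-y\|\big)\big(1\wedge(\|x\|+\|y\|)\big),\qquad D_N=N\inf E\,c\Big(\frac X{a_N},\frac Y{N^{1/\alpha}}\Big),$$

where the infimum is over all joint realizations of $X$ and $Y$. Put

$$h_N=\sum_{i=1}^Ni^{-1/\alpha},\qquad \varepsilon_N=\frac{h_N^2}N,\qquad \delta_N=1\wedge(\varepsilon_N+D_N).$$

Thus $\varepsilon_N$ has order $N^{-1}$ if $\alpha<1$, $N^{-1}\log^2N$ if $\alpha=1$, and $N^{1-2/\alpha}$ if $\alpha>1$. Since $i^{1-1/\alpha}\le h_N$ for $i\le N$,

$$\max\Big\{\frac1N,\ N^{1-2/\alpha},\ \frac1N\sum_{i=1}^Ni^{1-2/\alpha}\Big\}\le\varepsilon_N. \tag{2}$$

**Assumption 1.** $X$ is regularly varying with index $\alpha$, angular measure $\Gamma$ and quantile sequence $a_N$. That is, $NP(\|X\|>ta_N,\ X/\|X\|\in\cdot)\to t^{-\alpha}\Gamma$ weakly for every $t>0$.

**Proposition 1.** *Under Assumption 1, $D_N\to0$.*

**Proof.** Fix $\eta>0$ and put $x=X/a_N$, $y=Y/N^{1/\alpha}$. For large $N$, $NP(\|y\|>\eta)=\eta^{-\alpha}$, and the law of $y$ given $\|y\|>\eta$ does not depend on $N$. By Assumption 1, the corresponding quantities for $x$ converge to these. Couple $x$ and $y$ so that one of the events $\{\|x\|>\eta\}$, $\{\|y\|>\eta\}$ contains the other, and use a Skorokhod coupling of the conditional laws on their intersection.

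As $c$ is bounded and continuous and vanishes on the diagonal, the union of the two events contributes $o(1/N)$ to $Ec(x,y)$. On the complement, use $c(x,y)\le2\|x\|^2+2\|y\|^2$. Karamata's theorem gives $\limsup D_N\le K\eta^{2-\alpha}$. Let $\eta\to0$. ∎

For nonnegative trace class operators $A$ and $B$, define the relative error and the relative gap by

$$\rho(A\,|\,B)=\big\|(I+B)^{-1/2}(A-B)(I+B)^{-1/2}\big\|_1,\qquad g_k(B)=1\wedge\inf_{j\ne k}\Big|\log\frac{1+\lambda_j(B)}{1+\lambda_k(B)}\Big|.$$

Unit vectors are compared up to sign, using $d(u,v)=\|u-v\|\wedge\|u+v\|$. The next lemma is a standard type of relative perturbation bound; cf. Li [17].

**Lemma 1.** *Let $\rho=\rho(A\,|\,B)$.*

(i) *$\|A-B\|_1\le(1+\|B\|)\rho$, and $|\lambda_j(A)-\lambda_j(B)|\le(1+\lambda_j(B))\rho$ for all $j$.*

(ii) *If $g_k(B)>0$ and $u,v$ are unit eigenvectors for $\lambda_k(A),\lambda_k(B)$, then $d(u,v)\le6\rho/g_k(B)$.*

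**Proof.** The first bound is immediate. The second follows from the min-max principle and

$$(1-\rho)(I+B)\le I+A\le(1+\rho)(I+B). \tag{3}$$

For (ii), put $g=g_k(B)$. Since $d\le\sqrt2$, we may assume $\rho\le g/4$. Let $a=1+\lambda_k(A)$ and $G=(I+B)^{-1/2}$. Let $(f_j)$ be an orthonormal eigenbasis of $I+B$ that contains $v$, with eigenvalues $b_j$. From $G(aI-(I+B))u=G(A-B)G\,G^{-1}u$ and (3),

$$\sum_j\frac{(a-b_j)^2}{ab_j}\langle u,f_j\rangle^2\le\frac{\rho^2\langle(I+B)u,u\rangle}a\le\frac{\rho^2}{1-\rho}.$$

By (i), $|\log a-\log(1+\lambda_k(B))|\le2\rho\le g/2$. Hence $|a-b_j|/\sqrt{ab_j}\ge|\log(a/b_j)|\ge g/2$ whenever $f_j\neq v$. Therefore $d(u,v)^2\le2(1-\langle u,v\rangle^2)\le32\rho^2/(3g^2)$. ∎

## 3. General convergence results

A *coupling* means a joint realization, for a given $N$, of the sample and of an operator with the law (1). The symbols $O_P$ and $o_P$ refer to sequences of such couplings. The theorems of this section are proved in Section 6.

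### 3.1. Approximation of the sample covariance operator

**Theorem 1.** *For every law of $X$, every $\Gamma$, every $N\ge2$ and every $a_N>0$, there is a coupling such that*

$$E\big[1\wedge\rho(r_N\widehat C\,|\,C_\infty)\big]\le K\delta_N .$$

*The constant $K$ depends only on $\alpha$.*

Proposition 1 and Lemma 1 give the following consequence.

**Corollary 1.** *Under Assumption 1, $\delta_N\to0$ and, in the couplings of Theorem 1,*

$$\|r_N\widehat C-C_\infty\|_1=O_P(\delta_N),\qquad \sup_{j\ge1}|r_N\hat\lambda_j-\Lambda_j|=O_P(\delta_N).$$

**Remark 1.** Corollary 1 implies Theorem 2 of [14] without the projection condition. Qualitative convergence of this kind is in line with the general theory of stable laws on cones of Davydov et al. [7]; the contribution of Theorem 1 is the bound. In both models of Section 5, $\delta_N=O(\varepsilon_N)$.

When $\alpha$ is close to 2, $\varepsilon_N$ decreases slowly. Under the next assumption, the leading error is deterministic and can be removed.

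**Assumption 2.** $\alpha\in(1,2)$, and there are $\sigma>0$ and a joint realization of $X$ and $Y$ such that $\Delta=X\otimes X-\sigma^2Y\otimes Y$ satisfies $E\|\Delta\|_1<\infty$.

Under Assumption 2, $\|X\|\le\sigma\|Y\|+\|\Delta\|_1^{1/2}$. Hence $P(\|X\|>t)=O(t^{-\alpha})$ and $EX$ exists. Define

$$b_N=\sigma^2N^{2/\alpha-1},\qquad C_0=E\Delta-\frac{\alpha\sigma^2}{2-\alpha}\,\Sigma-EX\otimes EX .$$

**Theorem 2.** *Under Assumption 2, there are couplings such that*

$$\|\widehat C-b_NC_\infty-C_0\|_1\xrightarrow{P}0 .$$

*If, in addition, $P(\|\Delta\|_{\mathcal S}>t)=O(t^{-\beta})$ for some $\beta\in(1,\alpha]$, then*

$$\|\widehat C-b_NC_\infty-C_0\|_{\mathcal S}=O_P(N^{1/\beta-1}).$$

**Remark 2.** The limit theorem of [14] determines $\widehat C$ up to $o_P(b_N)$, where $b_N\to\infty$. Theorem 2 determines it up to $o_P(1)$. For $\beta=\alpha$, the correction lowers the normalized error from order $N^{1-2/\alpha}$ to order $N^{-1/\alpha}$, which is below $N^{-1/2}$ for every $\alpha\in(1,2)$.

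**Remark 3.** The operator $C_0$ is an analog of the first pseudomoment in scalar expansions [4]. It does not depend on the joint realization in Assumption 2. Indeed, $A\mapsto e^{-s\operatorname{tr}A}A$ is 1-Lipschitz in trace norm on nonnegative operators. Dominated convergence therefore gives

$$E\Delta=\lim_{s\downarrow0}\Big\{E\big[e^{-s\|X\|^2}X\otimes X\big]-\sigma^2E\big[e^{-s\sigma^2\|Y\|^2}Y\otimes Y\big]\Big\}.$$

### 3.2. Approximation of sample FPCs

Put $\nu=16/(\alpha(2-\alpha))$. We have not tried to optimize this exponent.

**Theorem 3.** *Let $\Gamma$ be arbitrary. If $\tau_k=0$, then $\Lambda_k=0$ almost surely. If $\tau_k>0$, then*

$$P\Big(\inf_{j\ne k}|\Lambda_j-\Lambda_k|\le\eta\Big)\le K\tau_k^{-\nu}\eta,\qquad\eta>0 .$$

*In particular, almost surely all nonzero eigenvalues of $C_\infty$ are simple.*

The separation condition (31) of [14] thus holds for the index $k$ if and only if the support of $\Gamma$ spans at least $k$ dimensions. The $\tau_j$ themselves need not be distinct.

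**Theorem 4.** *In the coupling of Theorem 1, for every $k$ with $\tau_k>0$,*

$$E\,d(\hat v_k,V_k)\le K\tau_k^{-\nu}\,\delta_N\log(e/\delta_N).$$

*Under Assumption 1, moreover, $d(\hat v_k,V_k)=O_P(\delta_N)$ for each such fixed $k$.*

Theorem 3 also allows us to carry Theorem 2 over to the eigenelements. Let $H_k$ be the inverse of $\Lambda_kI-C_\infty$ on the orthogonal complement of $V_k$, extended by $H_kV_k=0$.

**Corollary 2.** *Suppose Assumption 2 holds and $\tau_k>0$. In the couplings of Theorem 2, with signs chosen so that $\langle\hat v_k,V_k\rangle\ge0$,*

$$\hat\lambda_k=b_N\Lambda_k+\langle C_0V_k,V_k\rangle+o_P(1),\qquad b_N(\hat v_k-V_k)=H_kC_0V_k+o_P(1).$$

**Proof.** We have $\widehat C/b_N=C_\infty+F$ with $b_NF=C_0+o_P(1)$. The gap $\gamma=\inf_{j\ne k}|\Lambda_j-\Lambda_k|$ is almost surely positive, and its law does not depend on $N$. For $\|F\|\le\gamma/4$, the first-order perturbation formulas for a simple eigenvalue (Kato [13]) give the increments $\langle FV_k,V_k\rangle+O(\|F\|^2/\gamma)$ and $H_kFV_k+O(\|F\|^2/\gamma^2)$. Multiply by $b_N$. ∎

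## 4. Bivariate observations

One bivariate model shows that the orders obtained above cannot be improved in general. Let $\Gamma$ put mass $1/2$ on each of two orthonormal vectors $e_1,e_2$, and take $X=Y$ and $a_N=N^{1/\alpha}$. Then $D_N=0$ and $\tau_1=\tau_2=1/2$. For $\alpha>1$, Assumption 2 holds with $\sigma=1$ and $\Delta=0$.

**Proposition 2.** *In this model there is $\kappa>0$, depending only on $\alpha$, such that for all large $N$ and every coupling:*

(i) *$E[1\wedge\rho(r_N\widehat C\,|\,C_\infty)]\ge\kappa\varepsilon_N$;*

(ii) *$E\,d(\hat v_1,V_1)\ge\kappa\varepsilon_N\log(1/\varepsilon_N)$.*

*Moreover, if $\alpha>1$, no couplings and deterministic operators $B_N$ satisfy $\|\widehat C-b_NC_\infty-B_N\|_{\mathcal S}=o_P(N^{1/\alpha-1})$.*

**Remark 4.** Here $\Lambda_1-\Lambda_2$ is the absolute difference of two i.i.d. positive stable variables. Their difference has a continuous density that is positive at zero. The linear dependence on $\eta$ in Theorem 3 is therefore also optimal.

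## 5. Two functional models

In both models $a_N=\sigma N^{1/\alpha}$, and implied constants may depend on the model. The first is the Student process with $\alpha$ degrees of freedom.

**Proposition 3.** *Let $X=RZ$, where $Z\ne0$ is centered Gaussian with covariance operator $C_Z$, and $R>0$ is independent of $Z$ with $\alpha/R^2\sim\chi^2_\alpha$. Let $\Gamma(\cdot)=E[\|Z\|^\alpha;Z/\|Z\|\in\cdot]/E\|Z\|^\alpha$. For a suitable $\sigma$, $D_N=O(\varepsilon_N)$. If $\alpha>1$, then Theorem 2 applies with $\beta=\alpha$ and*

$$C_0=\frac{\alpha}{\alpha-2}\,C_Z .$$

For $\alpha>2$ this formula gives the covariance operator of $X$. For $\alpha\in(1,2)$ it has the opposite sign, but it still gives the deterministic term of $\widehat C$.

The second model has independent scores, as in Section 5 of [14].

**Proposition 4.** *Let $X=\sum_j\sigma_j\xi_je_j$, where the $e_j$ are orthonormal and the $\xi_j$ are i.i.d. and symmetric, with $P(|\xi_j|>t)=t^{-\alpha}$ for $t\ge1$. Suppose $\sigma_j>0$ and $\sum_j\sigma_j^q<\infty$ for some $0<q<\alpha\wedge1$. Let $\sigma^\alpha=\sum_j\sigma_j^\alpha$, and let $\Gamma$ put mass $\sigma_j^\alpha/(2\sigma^\alpha)$ on each of $\pm e_j$. Then $D_N=O(\varepsilon_N)$.*

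## 6. Proofs of the results of Section 3

Since $\delta_N\ge1/N$, we may assume that $N$ exceeds a constant depending only on $\alpha$.

### 6.1. The coupling

Let $(X_n,Y_n)$, $n\le N$, be independent copies of a joint realization of $(X,Y)$. For Theorem 2, use the realization in Assumption 2. Otherwise, use one with $NEc(X/a_N,Y/N^{1/\alpha})\le D_N+\varepsilon_N$. Write $Y_n=U_n^{-1/\alpha}\Theta_n$ and set

$$t_n=NU_n,\quad x_n=X_n/a_N,\quad y_n=t_n^{-1/\alpha}\Theta_n,\quad c_n=c(x_n,y_n),\quad S=\sum_{n=1}^Ny_n\otimes y_n .$$

Let $T_1<\dots<T_N$ be the ordered $t_n$, and let $\theta_1,\dots,\theta_N$ be the corresponding directions. With $\mathcal N(s)=\#\{n:t_n\le s\}$, define

$$J_i=\int_0^{T_i}\frac{N-\mathcal N(s)}{N-s}\,ds,\qquad i\le N. \tag{4}$$

With $J_0=T_0=0$, the increments are $J_i-J_{i-1}=(N-i+1)\log\frac{N-T_{i-1}}{N-T_i}$. These are the normalized spacings of the standard exponential sample $-\log(1-U_n)$. By Rényi's representation, they are i.i.d. standard exponential.

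Put $J_{N+j}=J_N+J_j'$, where $(J'_j)$ is an independent unit rate Poisson process, and attach new independent directions $\theta_{N+j}$ with law $\Gamma$. Formula (1) now defines $C_\infty$ on the same probability space as the sample.

We next split each radius into a coarse part, which controls the approximation error, and a fine part, which separates the eigenvalues. Let $\bar t_n=N2^{-m}$ when $2^{-m-1}<U_n\le2^{-m}$ for an integer $m\geq 0$, and put

$$u_n=\bar t_n^{-1/\alpha}\Theta_n,\qquad \zeta_n=p^{-1}\log(\bar t_n/t_n),\qquad\text{so that}\qquad S=\sum_{n=1}^Ne^{\zeta_n}u_n\otimes u_n .$$

Let $\mathcal F$ be generated by all $u_n$ and $J_j'$. The ratios $t_n/\bar t_n$ are i.i.d. uniform on $(1/2,1]$ and independent of $\mathcal F$. Hence $1\le e^{\zeta_n}\le2^{1/p}$, and $\zeta_n$ has a density bounded by 2.

The ordered values $\bar T_i$ of the $\bar t_n$ satisfy $T_i\le\bar T_i\le2T_i$. Put $\omega_i=1\wedge\bar T_i^{-1}$. From $P(T_i\le t)\le\binom Ni(t/N)^i\le(et/i)^i$ we get, for every $s>0$,

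$$E\,\bar T_i^{-s}\le K_s\,i^{-s}\quad(s+1\le i\le N),\qquad E\,\omega_i^s\le K_s\,i^{-s}\quad(1\le i\le N). \tag{5}$$

**Lemma 2.** *There is an $\mathcal F$-measurable $W\geq 0$ with $|W|_2\le K\varepsilon_N$ such that $\rho(C_\infty\,|\,S)\le W$ and, on the event $\{\sum_nc_n<1\}$,*

$$\rho(r_N\widehat C\,|\,S)\le W+5\sum_nc_n .$$

**Proof.** Let $G=(I+S)^{-1/2}$. Then $\|G\|\le1$. Since $S\ge y_n\otimes y_n$, also $\|Gy_n\|\le w_n:=1\wedge\|y_n\|$.

Put $z_n=x_n-y_n$. If $c_n<1$, then $\|z_n\|<1$, and so $c_n\ge\|z_n\|\max(w_n,\|z_n\|)$. Thus, on the stated event,

$$\|G(x_n\otimes x_n-y_n\otimes y_n)G\|_1\le2w_n\|z_n\|+\|z_n\|^2\le3c_n .$$

We have $r_N\widehat C=\sum x_n\otimes x_n-N^{-1}(\sum x_n)\otimes(\sum x_n)$. The centering term contributes

$$\frac1N\Big\|G\sum_nx_n\Big\|^2\le\frac2N\Big(\sum_nw_n\Big)^2+2\sum_n\|z_n\|^2\le W_1+2\sum_nc_n,$$

where $W_1=KN^{-1}(\sum_i\omega_i^{1/\alpha})^2$. By Minkowski's inequality and (5), $|W_1|_2\le K\varepsilon_N$.

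We turn to $C_\infty-S$. For $s<T_i$, the integrand in (4) lies between $(N-i+1)/N$ and $N/(N-T_i)$. Hence, for $i\le m:=\lceil N/2\rceil$,

$$1-T_i/N\le T_i/J_i\le\min(2,\,1+2i/N).$$

It follows that $|(T_i/J_i)^{1/p}-1|\le K(i+T_i)/N$. The indices $i\le m$ therefore contribute to $\rho(C_\infty\,|\,S)$ at most

$$\frac KN\sum_{i\le m}(i+T_i)\big(1\wedge T_i^{-1/p}\big)\le W_2:=\frac KN\sum_{i\le N}\big(i\,\omega_i^{1/p}+\omega_i^{1/p-1}\big).$$

By (5) and (2), $|W_2|_2\le K\varepsilon_N$.

For $m\le i\le N$, both $T_i$ and $J_i$ are at least $\bar T_m/4$. So all indices $i>m$ together contribute at most

$$W_3:=KN\bar T_m^{-1/p}+\sum_{j\ge1}(\bar T_m/4+J_j')^{-1/p}.$$

Given $\bar T_m$, the last sum has mean $K\bar T_m^{1-1/p}$ and variance $K\bar T_m^{1-2/p}$, by Campbell's formulas. Thus $|W_3|_2\le KN^{1-1/p}\le K\varepsilon_N$ by (5) and (2). Take $W=W_1+W_2+W_3$. ∎

**Proof of Theorem 1.** If $W\le1/2$, then (3) gives $I+S\le2(I+C_\infty)$, so $\|(I+C_\infty)^{-1/2}(I+S)^{1/2}\|^2\le2$. In that case

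$$\rho(r_N\widehat C\,|\,C_\infty)\le2\rho(r_N\widehat C\,|\,S)+2\rho(C_\infty\,|\,S).$$

By Lemma 2, $1\wedge\rho(r_N\widehat C\,|\,C_\infty)\le4W+10\sum_nc_n$. This inequality also holds, trivially, when $W>1/2$ or $\sum_n c_n\ge1$. Take expectations. ∎

**Proof of Theorem 2.** Let $\Delta_n=X_n\otimes X_n-\sigma^2Y_n\otimes Y_n$. Then

$$\widehat C-b_NC_\infty=\frac1N\sum_n\Delta_n-\bar X_N\otimes\bar X_N+b_NF_N-b_NR_N, \tag{6}$$

where

$$F_N=\sum_{i\le N}(T_i^{-1/p}-J_i^{-1/p})\,\theta_i\otimes\theta_i,\qquad R_N=\sum_{i>N}J_i^{-1/p}\theta_i\otimes\theta_i .$$

To bound $F_N$, put $\chi=1/\alpha-1/2\in(0,1/2)$ and

$$\Xi=\int_0^N\frac{|\mathcal N(s)-s|}{N-s}\,s^{-1-\chi}\,ds .$$

Since $\mathcal N(s)$ is binomial with mean $s$ and variance $s(N-s)/N$,

$$E\,\Xi\le N^{-1/2}\int_0^Ns^{-1/\alpha}(N-s)^{-1/2}\,ds=KN^{-1/\alpha}.$$

By (4), $|J_i/T_i-1|\le T_i^\chi\,\Xi\le N^\chi\,\Xi=O_P(N^{-1/2})$ for all $i\le N$. Hence, with probability tending to one,

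$$\|F_N\|_1\le K\,\Xi\sum_nt_n^{-1/\alpha-1/2}.$$

The last sum is $O_P(1)$. Indeed, $P(T_1<\eta)\le\eta$, and the terms with $t_n\ge\eta$ have total mean at most $\int_\eta^\infty t^{-1/\alpha-1/2}dt<\infty$. Therefore $b_N\|F_N\|_1=O_P(N^{1/\alpha-1})$.

Given $J_N$, the operator $R_N$ has mean $\frac p{1-p}J_N^{1-1/p}\Sigma$. Its conditional variance in Hilbert–Schmidt norm, and that of its trace, equal $\frac p{2-p}J_N^{1-2/p}$. Since $J_N/N=1+O_P(N^{-1/2})$,

$$\Big\|b_NR_N-\frac{\alpha\sigma^2}{2-\alpha}\Sigma\Big\|_{\mathcal S}=O_P(N^{-1/2}),$$

and the traces converge in probability as well. By Grümm's theorem (Simon [21], Theorem 2.19), nonnegative trace class operators that converge strongly, and whose traces converge to the finite trace of the limit, converge in trace norm. Applying it along almost surely convergent subsequences shows that $b_NR_N$ converges in probability in trace norm.

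The law of large numbers in separable Banach spaces applies to the first two terms on the right of (6). This proves the first claim.

For the second, let $Z_n$ be i.i.d. in a Hilbert space with $P(\|Z_1\|>t)=O(t^{-\beta})$, where $1<\beta<2$. Truncate at $N^{1/\beta}$. The truncated terms have total variance $O(N^{2/\beta})$, and the remainders have total expected norm $O(N^{1/\beta})$. Hence $\|N^{-1}\sum Z_n-EZ_1\|=O_P(N^{1/\beta-1})$. Apply this to the $\Delta_n$ and to the $X_n$. ∎

### 6.2. Eigenvalue spacing

The following estimate remains valid when one of the random coefficients is held fixed. This is what will allow us to handle the dependence between the gap and the costs $c_n$.

**Lemma 3.** *Let $u_1,\dots,u_N\in\mathbb H$ be fixed, let $\zeta_1,\dots,\zeta_N$ be independent with densities bounded by 2, and put $A=\sum_ne^{\zeta_n}u_n\otimes u_n$. Suppose $j\ge1$ and $\mathcal I\subset\{1,\dots,N\}$ are such that, almost surely,*

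$$\lambda_j(A)>0,\qquad\sum_{n\notin\mathcal I}e^{\zeta_n}\|u_n\|^2\le\lambda_j(A)/8 .$$

*Then, for every index $n_0$ and $0<\eta\le1$,*

$$P\big(\lambda_{j+1}(A)\ge e^{-\eta}\lambda_j(A)\ \big|\ \zeta_{n_0}\big)\le8|\mathcal I|\,\eta\quad\text{a.s.}$$

**Proof.** Call the event $\mathcal E$. The rank of $A$ does not depend on $\zeta=(\zeta_n)$. If the rank is $j$, then $\mathcal E$ is empty, so assume that it exceeds $j$.

For $i\le j+1$, the function $\zeta\mapsto\log\lambda_i(A)$ is Lipschitz and nondecreasing in each coordinate. By Rademacher's theorem it is differentiable almost everywhere. Put $\varphi=\log\lambda_j(A)+\log\lambda_{j+1}(A)$. We claim that, almost surely,

$$\sum_n\partial_n\varphi=2,\qquad\partial_{n_0}\varphi\le1,\qquad\mathbf 1_{\mathcal E}\sum_{n\notin\mathcal I}\partial_n\varphi\le\frac12 . \tag{7}$$

The first relation holds because adding $h$ to every $\zeta_n$ multiplies $A$ by $e^h$.

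For the second, $\prod_{i\le j+1}\lambda_i(A)$ is the maximum of $\det(\langle Af_a,f_b\rangle)_{a,b\le j+1}$ over orthonormal systems $(f_a)$. Each of these determinants is affine in $e^{\zeta_{n_0}}$, with nonnegative coefficients. Increasing $\zeta_{n_0}$ by $h$ thus multiplies the product by at most $e^h$. None of its factors decreases, so $\varphi$ increases by at most $h$.

For the third, Weyl's inequality gives $\partial_n\lambda_i(A)\le e^{\zeta_n}\|u_n\|^2$. On $\mathcal E$ the sum is therefore at most $(1+e)/8<1/2$.

From (7),

$$\mathbf 1_{\mathcal E}\le2\sum_{n\in\mathcal I\setminus\{n_0\}}\mathbf 1_{\mathcal E}\,\partial_n\varphi\quad\text{a.s.} \tag{8}$$

Fix $n\ne n_0$ and all coordinates other than $\zeta_n$. The number $\lambda^*=\lambda_j(A-e^{\zeta_n}u_n\otimes u_n)$ does not depend on $\zeta_n$. By rank-one interlacing, $0<\lambda_{j+1}(A)\le\lambda^*\le\lambda_j(A)$. Hence $|\varphi-2\log\lambda^*|\le\eta$ on $\mathcal E$. Since $\varphi$ is nondecreasing and Lipschitz in $\zeta_n$, it follows that $\int\mathbf 1_{\mathcal E}\,\partial_n\varphi\,d\zeta_n\le2\eta$. Each summand in (8) thus has conditional expectation at most $4\eta$ given $\zeta_{n_0}$. ∎

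We return to the coupling. Let $\mathcal G_n$ be generated by $\mathcal F$, $X_n$ and $Y_n$.

**Lemma 4.** *Suppose $\tau_k>0$. There is an $\mathcal F$-measurable $M\ge1$ such that, for every $n$,*

$$P\big(g_k(S)\le\eta\ \big|\ \mathcal G_n\big)\le KM\eta,\qquad\eta\ge1/N. \tag{9}$$

*Moreover, for every $n$ there is $M_n\ge M$, independent of $(X_n,Y_n)$, with $|M_n|_2\le K\tau_k^{-\nu}$.*

**Proof.** Put $q=(1+p)/2$, $\gamma=1/(1-q)$ and

$$\ell=1\wedge\lambda_k\Big(\sum_iu_i\otimes u_i\Big),\qquad Q=1+\sum_i\big(1\wedge\|u_i\|^{2q}\big),\qquad M=N\wedge(Q/\ell)^\gamma,$$

with $M=N$ if $\ell=0$. When $M=N$ or $\eta>\ell/4$, (9) is trivial for $K\ge4$. Suppose neither holds, and define

$$\vartheta=\big(2^{-1/p}\ell/(8Q)\big)^\gamma<1,\qquad\mathcal I=\{i:\|u_i\|^2>\vartheta\}.$$

The set $\mathcal I$ is $\mathcal F$-measurable. Using $1+\gamma q=\gamma$, we obtain

$$\sum_{i\notin\mathcal I}e^{\zeta_i}\|u_i\|^2\le2^{1/p}\vartheta^{1-q}Q=\ell/8,\qquad|\mathcal I|\le Q\vartheta^{-q}\le K\ell M .$$

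If $g_k(S)\le\eta$, then $1+\lambda_{j+1}(S)\ge e^{-\eta}(1+\lambda_j(S))$ for $j=k$ or for $j=k-1\ge1$. For these $j$ we have $\lambda_j(S)\ge\ell$, and hence

$$\lambda_{j+1}(S)\ge\lambda_j(S)-\eta(1+\lambda_j(S))\ge(1-2\eta/\ell)\lambda_j(S)\ge e^{-4\eta/\ell}\lambda_j(S).$$

Given $\mathcal G_n$, the $\zeta_i$ with $i\ne n$ keep their original joint law. Lemma 3 with $n_0=n$ bounds the conditional probability by $64|\mathcal I|\eta/\ell\le KM\eta$. This proves (9).

Define $\ell_n$ by deleting $u_n$ in the definition of $\ell$, and define $Q_n$ by replacing the $n$th summand of $Q$ by 1. Then $M_n=N\wedge(Q_n/\ell_n)^\gamma$ dominates $M$ and is independent of $(X_n,Y_n)$. Since $Q_n\le2+\sum_i\omega_i^{q/p}$ and $q>p$, (5) shows that every moment of $Q_n$ is bounded uniformly in $N$.

To bound $\ell_n$ from below, take $4\tau_k^{-2}\le r\le N$ and let $B=\sum_{i\ne n}\mathbf 1\{t_i\le r\}\,\Theta_i\otimes\Theta_i$. Then $EB=r(1-1/N)\Sigma$, so $\lambda_k(EB)\ge r\tau_k/2$. Symmetrization and the Khintchine–Kahane inequality give, for integers $s\ge1$,

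$$E\|B-EB\|_{\mathcal S}^{2s}\le K_sE\,\mathcal N(r)^s\le K_sr^s .$$

Outside an event of probability at most $K_s(r\tau_k^2)^{-s}$, we therefore have $\lambda_k(B)\ge r\tau_k/4\ge1$. Since $\sum_{i\ne n}u_i\otimes u_i\ge(2r)^{-1/p}B$, this implies $\ell_n\ge(2r)^{-1/p}$.

Hence $Z_n=N\wedge\ell_n^{-p}$ satisfies $P(Z_n>2r)\le K_s(r\tau_k^2)^{-s}$. After enlarging $K_s$, this bound holds trivially for all other $r>0$. As $s$ is arbitrary, $|Z_n|_s\le K_s\tau_k^{-2}$ for every $s$. Finally, $M_n\le Q_n^\gamma Z_n^{\gamma/p}$ and $2\gamma/p=\nu$, so the Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 3.** If $\tau_k=0$, then $\Gamma$ is concentrated on the range of $\Sigma$, which has dimension less than $k$. So $\Lambda_k=0$.

Let $\tau_k>0$, and use the coupling with $X=Y$ and $a_N=N^{1/\alpha}$. By Lemmas 1(i) and 2, $|g_k(S)-g_k(C_\infty)|\le4W$ when $W\le1/2$, and $W\to0$ in probability. By Lemma 4, as $N\to\infty$,

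$$P(g_k(C_\infty)\le\eta)\le P(g_k(S)\le2\eta)+o(1)\le K\tau_k^{-\nu}\eta+o(1).$$

The left side does not depend on $N$, and $g_k(C_\infty)\le\inf_{j\ne k}|\Lambda_j-\Lambda_k|$. ∎

**Proof of Theorem 4.** Write $g=g_k(S)$ and $\delta=\delta_N$. We may assume $\delta<1$. Then $1/N\le\varepsilon_N\le\delta$ and $\sum_nEc_n\le\delta$.

On $\{g>0\}$, compare both $\hat v_k$ and $V_k$ with the $k$th eigenvector of $S$. Lemmas 1(ii) and 2 give

$$d(\hat v_k,V_k)\le K\Big(W+\sum_nc_n\Big)\Big/g .$$

This bound is trivially valid also when $\sum_n c_n\ge1$. By (9),

$$E\Big[\frac1{g\vee\delta}\ \Big|\ \mathcal G_n\Big]=1+\int_\delta^1P(g\le\eta\,|\,\mathcal G_n)\frac{d\eta}{\eta^2}\le KM\log(e/\delta).$$

Both $W$ and $c_n$ are $\mathcal G_n$-measurable. Consequently,

$$E\,d(\hat v_k,V_k)\le\sqrt2\,P(g\le\delta)+K\log(e/\delta)\Big(E[MW]+\sum_nE[Mc_n]\Big).$$

Now $P(g\le\delta)\le K\delta\,EM$, $E[MW]\le|M|_2|W|_2$, and $E[Mc_n]\le EM_n\,Ec_n$. The first claim follows from Lemmas 2 and 4.

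The second claim follows from Theorem 1 and Lemma 1(ii) with $B=C_\infty$, because $g_k(C_\infty)$ is almost surely positive and its law does not depend on $N$. ∎

## 7. Proofs of the results of Sections 4 and 5

**Proof of Proposition 2.** The operator $C_\infty$ is diagonal in $e_1,e_2$, with i.i.d. positive stable entries. Hence $V_1\in\{\pm e_1,\pm e_2\}$ almost surely. With $y_n=X_n/a_N=t_n^{-1/\alpha}\Theta_n$ and $L_m=\sum_n\langle y_n,e_m\rangle$, the entries of $A=r_N\widehat C$ are

$$A_{mm}=\sum_n\langle y_n,e_m\rangle^2-L_m^2/N,\qquad A_{12}=-L_1L_2/N .$$

We first check that $L_m/h_N$ and $h_N/L_m$ are both $O_P(1)$. The upper bound follows from $P(T_1<\eta)\le\eta$ and $\int_\eta^Nt^{-1/\alpha}dt=O(h_N)$ for fixed $\eta$. For the lower bound with $\alpha<1$, $h_N$ is bounded and $P(L_m<r^{-1/\alpha})\le e^{-r/2}$ for $r\le N$. For $\alpha\ge1$, the part of $L_m$ with $t_n>1$ has bounded variance, and its mean is asymptotic to $h_N/2\to\infty$.

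By Lemma 1(i), $\rho(A\,|\,C_\infty)\ge|A_{12}|/(1+\|C_\infty\|)$. By a union bound, this exceeds a fixed multiple of $\varepsilon_N$ with probability at least $1/2$, in every coupling. This proves (i).

For (ii), a unit eigenvector $(v_1,v_2)$ of $A$ satisfies $A_{12}(v_1^2-v_2^2)=(A_{11}-A_{22})v_1v_2$. Therefore

$$d(\hat v_1,V_1)\ge|v_1|\wedge|v_2|\ge F/2,\qquad F:=1\wedge\frac{|A_{12}|}{|A_{11}-A_{22}|}.$$

Let $m_*=\#\{n:\|y_n\|\ge1\}$, which has mean 1. Use a prime to indicate that the term $n=1$ is omitted from all sums and counts. By Corollary 1, and since $y_1\to0$ in probability, $(A'_{11},A'_{22})$ converges in law to a pair of independent positive stable variables. Hence there are constants $B\ge2$ and $\kappa_0>0$ such that, for large $N$, the event

$$\mathcal E=\{2\le A'_{22}-A'_{11}\le B,\ \ L_1'L_2'\ge\kappa_0h_N^2,\ \ L_1'\le N,\ \ m_*'\le B\}$$

has probability at least $\kappa_0$.

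On $\mathcal E$, if $y_1=re_1$ with $r>0$, then $|A_{12}|\ge\kappa_0\varepsilon_N$ and

$$A_{11}-A_{22}=f(r):=(1-1/N)r^2-2rL_1'/N-(A'_{22}-A'_{11}).$$

Since $f(1)<0<f(B+4)$, there is a zero $r_0\in(1,B+4)$. For $0\le s\le1$ we have $|f(r_0+s)|\le(2B+12)s$. The vector $y_1$ is independent of the primed quantities, and its density on $\{re_1:r\ge1\}$ is $\alpha r^{-\alpha-1}/(2N)$. Thus, for some $\kappa_1>0$,

$$E\big[F;\ \|y_1\|\ge1,\ m'_*\le B\big]\ge\frac{\kappa_1}N\int_0^1\Big(1\wedge\frac{\varepsilon_N}s\Big)ds\ge\frac{\kappa_1}N\,\varepsilon_N\log\frac1{\varepsilon_N}.$$

By exchangeability, $N$ times the left side equals $E[Fm_*;\,m_*\le B+1]$, which is at most $(B+1)EF$. This proves (ii).

Finally, let $\alpha>1$, $\bar x_m=\langle\bar X_N,e_m\rangle$ and $\mu_0=E\bar x_m>0$. The off-diagonal entry of $\widehat C-b_NC_\infty$ is $-\bar x_1\bar x_2$, and

$$\bar x_1\bar x_2-\mu_0^2=\mu_0(\bar x_1+\bar x_2-2\mu_0)+O_P(N^{2/\alpha-2}).$$

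Here $\bar x_1+\bar x_2=N^{-1}\sum_nU_n^{-1/\alpha}$. After multiplication by $N^{1-1/\alpha}$, the right side converges to a nondegenerate stable law. No deterministic shift can make it tend to zero in probability. ∎

**Proof of Proposition 3.** Write $R^2=p/w$, where $w$ has density $w^{p-1}e^{-w}/I_p$ and $I_p=\int_0^\infty w^{p-1}e^{-w}dw$. Let $\mu$ be the image of $I_p^{-1}w^{p-1}dw\otimes P_Z$ under $(w,z)\mapsto(p/w)^{1/2}z$. Then

$$\mu\big(\|x\|>t,\ x/\|x\|\in\cdot\big)=\sigma^\alpha t^{-\alpha}\Gamma(\cdot),\qquad\sigma^\alpha=p^{p-1}E\|Z\|^\alpha/I_p .$$

The law of $\sigma Y$ is thus the restriction of $\mu$ to $\{\|x\|>\sigma\}$. The positive measure $\mu-P_X$ is the image of $I_p^{-1}w^{p-1}(1-e^{-w})dw\otimes P_Z$.

It follows that $\int\|x\|^{2s}\,d|P_X-P_{\sigma Y}|<\infty$ for $p<s<p+1$. A maximal coupling therefore satisfies

$$E\big[(\|X\|+\sigma\|Y\|)^{2s};\ X\ne\sigma Y\big]<\infty\qquad\text{for } s=1 \text{ and } s=\alpha .$$

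The case $s=1$ gives $D_N=O(N^{1-2/\alpha})=O(\varepsilon_N)$ and $E\|\Delta\|_1<\infty$. The case $s=\alpha$ gives the tail condition with $\beta=\alpha$.

For $\alpha>1$ we have $EX=0$. Also $\int_{\|x\|\le\sigma}x\otimes x\,d\mu=\frac{\alpha\sigma^2}{2-\alpha}\Sigma$. Integration by parts now yields

$$C_0=-\int x\otimes x\,d(\mu-P_X)=-\frac p{I_p}\int_0^\infty w^{p-2}(1-e^{-w})\,dw\;C_Z=-\frac p{1-p}\,C_Z .\qquad∎$$

**Proof of Proposition 4.** By scaling, assume $\sigma=1$, so that $\sigma_j\le1$. We use the inequality

$$c(x,z)\le4\max\{c(x,y),c(y,z)\}. \tag{10}$$

To verify it, assume by symmetry that $\|y-z\|\le\|x-y\|$. Then $\|x-z\|\le2\|x-y\|$ and $\|x\|+\|z\|\le2(\|x\|+\|y\|)$.

Let $X'=\sigma_{j^*}\xi_{j^*}e_{j^*}$ be the term of $X$ with the largest norm. It exists because $\sum_j|\sigma_j\xi_j|^q<\infty$ almost surely. Put $m_j=1\wedge(|\sigma_j\xi_j|/a_N)$. Since $m_j^2\le m_jm_{j^*}$,

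$$c(X/a_N,X'/a_N)\le2\sum_{j\ne j^*}m_j\sum_im_i\le4\sum_{i\ne j}m_im_j .$$

Furthermore,

$$Em_j=\frac1N\int_0^N\big(1\wedge\sigma_jt^{-1/\alpha}\big)dt\le\frac{\sigma_j^q}N\Big(\int_0^1t^{-q/\alpha}dt+h_N\Big).$$

By independence, $NEc(X/a_N,X'/a_N)=O(\varepsilon_N)$.

At the points $\pm re_j$ with $r>1$, the density of $X'$ with respect to the law of $Y$ is $\prod_{i\ne j}(1-\sigma_i^\alpha r^{-\alpha})$. This lies in $[1-r^{-\alpha},1]$. Use a maximal coupling of $X'$ and $Y$, together with $c(x,y)\le2(1\wedge\|x\|^2)+2(1\wedge\|y\|^2)$. This gives

$$NEc(X'/a_N,Y/a_N)\le2N^{1-2/\alpha}+\frac2N\int_0^Nt\big(1\wedge t^{-2/\alpha}\big)dt=O(\varepsilon_N),$$

by (2). Glue the two couplings along $X'$ and apply (10). ∎

## References

[1] H. Adrat, L. Coutin, L. Decreusefond, L. Huang, Additive LePage representation and consequences, 2026, arXiv:2612.05663.

[2] D. Bosq, Linear Processes in Function Spaces, Springer, 2000.

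[3] P. Chen, I. Nourdin, L. Xu, X. Yang, Multivariate stable approximation in Wasserstein distance by Stein's method, 2019, arXiv:1911.12917.

[4] G. Christoph, W. Wolf, Convergence Theorems with a Stable Limit Law, Akademie Verlag, 1992.

[5] J.-M. Combes, F. Germinet, A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, J. Stat. Phys. 135 (2009) 201–216.

[6] J. Dauxois, A. Pousse, Y. Romain, Asymptotic theory for the principal component analysis of a vector random function, J. Multivariate Anal. 12 (1982) 136–154.

[7] Yu. Davydov, I. Molchanov, S. Zuyev, Strictly stable distributions on convex cones, Electron. J. Probab. 13 (2008) 259–321.

[8] Yu. Davydov, A.V. Nagaev, On two approaches to approximation of multidimensional stable laws, J. Multivariate Anal. 82 (2002) 210–239.

[9] J.M. Gairing, P. Imkeller, Stable CLTs and rates for power variation of α-stable Lévy processes, Methodol. Comput. Appl. Probab. 17 (2015) 73–90.

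[10] T. Hsing, R. Eubank, Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators, Wiley, 2015.

[11] V. Jakšić, Y. Last, Simplicity of singular spectrum in Anderson-type Hamiltonians, Duke Math. J. 133 (2006) 185–204.

[12] A. Janssen, T. Mikosch, M. Rezapour, X. Xie, The eigenvalues of the sample covariance matrix of a multivariate heavy-tailed stochastic volatility model, Bernoulli 24 (2018) 1351–1393.

[13] T. Kato, Perturbation Theory for Linear Operators, second ed., Springer, 1976.

[14] P. Kokoszka, R. Kulik, Principal component analysis of infinite variance functional data, J. Multivariate Anal. 193 (2023) 105123.

[15] P. Kokoszka, S. Stoev, Q. Xiong, Principal components analysis of regularly varying functions, Bernoulli 25 (2019) 3864–3882.

[16] R. LePage, M. Woodroofe, J. Zinn, Convergence to a stable distribution via order statistics, Ann. Probab. 9 (1981) 624–632.

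[17] R.-C. Li, Relative perturbation theory: II. Eigenspace and singular subspace variations, SIAM J. Matrix Anal. Appl. 20 (1998) 471–492.

[18] X. Li, L. Xu, H. Yang, Stable central limit theorem in total variation distance, 2023, arXiv:2312.04001.

[19] N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, Comm. Math. Phys. 177 (1996) 709–725.

[20] V. Paulauskas, On small balls problem for stable measures in a Hilbert space, 2009, arXiv:0905.1658.

[21] B. Simon, Trace Ideals and Their Applications, second ed., American Mathematical Society, 2005.
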